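\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\ql}{\underline q}
\newcommand{\qu}{\overline q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\vect}{vect}

\title{Exact Asymptotics of the Dual Spectral Projected Gradient Method for Generalized Log-det Semidefinite Programming}
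\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Log-det semidefinite programs with a sum of $\ell_p$-norm terms describe many structured Gaussian graphical models. Namchaisiri and Yamashita proved that the objective values of the dual spectral projected gradient (DSPG) method converge for such problems. Under the same assumptions, we determine the asymptotic behavior of every run of the method. The iterates converge. Either the convergence is R-linear, or the error is asymptotic to $T_k^{-1/(\rho-2)}W$ and the objective gap to $\|W\|^2T_k^{-\rho/(\rho-2)}/(\rho(\rho-2))$, where $T_k$ is the accumulated step length and $W\ne0$. We list all possible exponents $\rho$ and find the largest one for each instance. As an application, we show that the method is sublinear from an open set of initial points on $\ell_p$-regularized covariance selection with prescribed zeros and $1<p<2$, provided that the solution is not diagonal.
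\end{abstract}

\section{Introduction}

The subject of this paper is the log-determinant semidefinite program (SDP)
\begin{equation}\label{P}\tag{$\mathcal P$}
\begin{split}
\min_{X\in\Sn}\ & f(X):=C\bullet X-\mu\log\det X+\sum_{h=1}^H\lambda_h\|\cQ_h(X)\|_{p_h}\\
\text{s.t.}\ & \cA(X)=b,\quad X\succ O.
\end{split}
\end{equation}
Here $\Sn$ is the space of symmetric matrices of order $n$ with the trace inner product $\bullet$. The maps $\cA:\Sn\to\R^m$ and $\cQ_h:\Sn\to\R^{n_h}$ are linear, $\mu$ and $\lambda_h$ are positive, and $p_h\in[1,\infty]$. We write $q_h$ for the conjugate exponent of $p_h$, and call the index $h$ \emph{curved} if $1<p_h<\infty$.

Sparse covariance selection, the block-regularized model of Duchi et al.~\cite{DGK} and the hidden clustering model of Lin et al.~\cite{LSTW} are instances of \eqref{P}. For the $\ell_1$ case, Nakagaki et al.~\cite{NFKY} introduced the dual spectral projected gradient (DSPG) method. It adapts the method of Birgin et al.~\cite{BMR}, which combines Barzilai--Borwein steps with the non-monotone line search of Grippo et al.~\cite{GLL}. Namchaisiri and Yamashita~\cite{NY} extended DSPG to \eqref{P}. Their main result \cite[Theorem~11]{NY} is that the dual objective values tend to the optimal value. It gives neither a rate nor the convergence of the dual iterates.

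Upper estimates for methods of this type are available from general theory. Luo and Tseng~\cite{LT} obtained linear rates over polyhedral sets. Qian and Pan~\cite{QP} and Qian et al.~\cite{QTPQ} proved the convergence of non-monotone methods and bounded their rates in terms of a Kurdyka--{\L}ojasiewicz exponent. Such exponents can be estimated by the error bounds of Wang and Pang~\cite{WP}, Lindstrom et al.~\cite{LLP} and Yi et al.~\cite{YLP}. However, even a tight error bound does not tell us how fast a given run converges.

Exact rates are known for other dynamics. Ochiai et al.~\cite{OSW} computed them for alternating projections on certain semialgebraic sets, and found that they depend on the initial point. For analytic gradient flows, Kurdyka et al.~\cite{KMP} proved that the error has a limiting direction, and Choi and Hung~\cite{CH} identified the rate. These results do not cover DSPG, which is constrained, is not monotone, and has steps that depend discontinuously on past iterates.

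In this paper, we obtain the exact asymptotics of DSPG. They are governed by the finite set
\begin{equation}\label{Lambda}
\Lambda:=\left\{\omega_0\omega_1\cdots\omega_H\ \middle|\
\begin{array}{l}
\omega_0\in\{1,2\},\quad \omega_h\in\{1,2,q_h\}\text{ if $h$ is curved},\\
\omega_h=1\text{ for the other $h\ge1$},\quad \max_{0\le h\le H}\omega_h\ge2
\end{array}\right\}.
\end{equation}
Our contributions are the following.
\begin{itemize}
\item Every run converges. It does so either R-linearly, or according to an asymptotic formula with an exponent $\rho\in\Lambda$, $\rho>2$. In the second case the objective gap is $\Theta(k^{-\rho/(\rho-2)})$, and the method with tolerance $\varepsilon$ stops after $\Theta(\varepsilon^{-(\rho-2)/(\rho-1)})$ iterations (Theorem~\ref{main}). We assume neither strict complementarity nor uniqueness of the dual solution.
\item For each instance we determine the largest exponent of a run. It does not depend on the parameters of the method, and it is attained on an open set of initial points (Theorem~\ref{worst}).
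\item Every $\rho>2$ in $\Lambda$ occurs. For a test problem of \cite{NY}, we compute the exponent and the possible leading constants (Section~\ref{sec:ex}).
\end{itemize}

Section~\ref{sec:method} recalls the method, and Section~\ref{sec:conv} contains the analysis. Section~\ref{sec:ex} treats three classes of problems, and Section~\ref{sec:concl} concludes.

\subsection{Notation and symbols}

The symbol $\|\cdot\|$ denotes the Euclidean norm, the Frobenius norm, or the induced norm on a product space. Adjoints are marked by $\top$. For a closed convex set $\cS$, we write $P_{\cS}$ for the projection and $\ri\cS$ for the relative interior. We write $x\lesssim y$ if $x\le cy$ for a constant $c>0$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

\section{The DSPG method}\label{sec:method}

For $U=(y,S_1,\dots,S_H)\in\R^m\times(\Sn)^H$, put
\[
\cB(U):=-\cA^\top(y)+\sum_{h=1}^HS_h,\qquad Z(U):=C+\cB(U),\qquad X(U):=\mu Z(U)^{-1}.
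\]
Let $\cS_h:=\{\cQ_h^\top(z)\mid\|z\|_{q_h}\le\lambda_h\}$ and $\cM:=\R^m\times\cS_1\times\dots\times\cS_H$. The dual problem is
\begin{equation}\label{D}\tag{$\mathcal D$}
\begin{split}
\max\ & g(U):=b^\top y+\mu\log\det Z(U)+n\mu-n\mu\log\mu\\
\text{s.t.}\ & U\in\cF:=\{U\in\cM\mid Z(U)\succ O\},
\end{split}
\end{equation}
and $\nabla g(U)=(b-\cA(X(U)),X(U),\dots,X(U))$. We denote its optimal value by $g^*$ and its optimal set by $\cF^*$, and we put $e(U):=g^*-g(U)$. The assumption of \cite{NY} is in force throughout.

\begin{assumption}\label{ass}
The map $\cA$ is surjective, some $\widehat X\succ O$ satisfies $\cA(\widehat X)=b$, and $\cF\neq\emptyset$.
\end{assumption}

\noindent\textbf{Algorithm 1} (DSPG, \cite{NY}).
\begin{description}
\item[Step 0.] Fix $\varepsilon>0$, $\tau,\gamma,\beta\in(0,1)$, $0<\alpha_{\min}<\alpha_{\max}<\infty$ and an integer $M\ge1$. Start from $U^0\in\cF$, $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$ and $k=0$.
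\item[Step 1.] Compute $\Delta^k:=P_{\cM}(U^k+\nabla g(U^k))-U^k$. Stop if $\|\Delta^k\|\le\varepsilon$.
\item[Step 2.] Compute $D^k:=P_{\cM}(U^k+\alpha_k\nabla g(U^k))-U^k$ and the least eigenvalue $\theta_k$ of $Z(U^k)^{-1/2}\cB(D^k)Z(U^k)^{-1/2}$. Put $\nu_k:=1$ if $\theta_k\ge0$, and $\nu_k:=\min\{1,-\tau/\theta_k\}$ otherwise. Take the largest $\sigma_k\in\{1,\beta,\beta^2,\dots\}$ with
\[
g(U^k+\sigma_k\nu_kD^k)\ge\min_{[k-M+1]_+\le l\le k}g(U^l)+\gamma\sigma_k\nu_k\ip{\nabla g(U^k)}{D^k}.
\]
\item[Step 3.] Put $U^{k+1}:=U^k+\sigma_k\nu_kD^k$. Let $\alpha_{k+1}$ be the Barzilai--Borwein step safeguarded to $[\alpha_{\min},\alpha_{\max}]$. Increase $k$ and go to Step~1.
\end{description}

The only property of $\alpha_k$ that we use is $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$. A \emph{run} is the infinite sequence obtained by ignoring the stopping test. It stays constant once it reaches $\cF^*$. For a run we define
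\[
X^k:=X(U^k),\qquad T_k:=\sum_{j<k}\sigma_j\nu_j\alpha_j,\qquad k(\varepsilon):=\min\{k\mid\|\Delta^k\|\le\varepsilon\}.
\]

\section{Convergence analysis}\label{sec:conv}

We first summarize the algorithm in one inequality (Lemma~\ref{fejer}). Lemmas~\ref{shape}--\ref{valley} then describe the near-optimal points by a finite chain of polyhedral cones. Lemma~\ref{persist} shows that a run which comes close to one of these cones remains slow afterwards. This gives the exact order in Lemma~\ref{order}, and Lemma~\ref{profile} refines the order to an asymptotic formula.

Fix $\bar e>0$ and consider runs that start in the level set $\cL:=\{U\in\cF\mid e(U)\le\bar e\}$.

\begin{lemma}\label{level}
The value $g^*$ is finite and attained, and $\cL$ is compact and convex. The matrix $X^*:=X(U^*)$ is the same for all $U^*\in\cF^*$ and solves \eqref{P}. For $U^*\in\cF^*$, put $\ell(D):=-\ip{\nabla g(U^*)}{D}$. Then, on $\cL$,
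\begin{equation}\label{growth}
\ell(U-U^*)\ge0,\qquad e(U)\asymp\ell(U-U^*)+\|\cB(U-U^*)\|^2.
\end{equation}
In particular, $\|X(U)-X^*\|^2\lesssim e(U)$ on $\cL$.
\end{lemma}

\begin{proof}
We have $b^\top y=\widehat X\bullet(C+\sum_hS_h-Z(U))$, and the sets $\cS_h$ are bounded. If $z_1,\dots,z_n$ are the eigenvalues of $Z(U)$, it follows that
\[
g(U)\le\text{const}+\sum_j\bigl(\mu\log z_j-\lambda_{\min}(\widehat X)z_j\bigr).
\]
On a superlevel set of $g$, the $z_j$ therefore stay in a compact subset of $(0,\infty)$. Since $\cA^\top$ is injective, $y$ is bounded there as well. Hence the superlevel sets are compact, and they are convex because $g$ is concave.

The first relation in \eqref{growth} is the optimality condition. The second is Taylor's formula, because the Hessian of $-\log\det$ is bounded and uniformly positive definite on $Z(\cL)$. Thus $Z$ is constant on $\cF^*$, and the estimate for $X(U)$ follows. Finally, optimality means that $\cA(X^*)=b$ and that $S_h^*$ maximizes $X^*\bullet S$ over $\cS_h$. So the duality gap
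\begin{equation}\label{gap}
f(X(U))-g(U)=y^\top(\cA(X(U))-b)+\sum_h\bigl(\lambda_h\|\cQ_h(X(U))\|_{p_h}-S_h\bullet X(U)\bigr)
\end{equation}
vanishes at $U^*$.
\end{proof}

We use the abbreviations
\[
e_k:=e(U^k),\qquad R_k:=\max_{[k-M+1]_+\le l\le k}e_l,\qquad w_k:=\ip{\nabla g(U^k)}{D^k}.
\]
The next lemma bounds the total effect of non-monotonicity. Its backward induction goes back to \cite{GLL}, and quantitative forms of that argument appear in \cite{QP,QTPQ}. The constants in Lemmas~\ref{steps} and~\ref{fejer} are valid for all indices and do not depend on $U^0\in\cL$ or $\alpha_0$.

\begin{lemma}\label{steps}
The run stays in $\cL$, the sequence $R_k$ is nonincreasing, and $T_l-T_k\asymp l-k$ for $l\ge k$. Moreover,
\begin{equation}\label{sum}
\|\Delta^k\|^2\lesssim\|D^k\|^2\le\alpha_{\max}w_k,\qquad\sum_{j\ge k}(w_j+R_j-e_j)\lesssim R_k.
\end{equation}
\end{lemma}

\begin{proof}
The projection in Step 2 satisfies
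\begin{equation}\label{proj}
\ip{\alpha_k\nabla g(U^k)-D^k}{Y-U^k-D^k}\le0\qquad(Y\in\cM).
\end{equation}
The choice $Y=U^k$ gives $\|D^k\|^2\le\alpha_kw_k$. For $U\in\cM$, the quantity $\|P_{\cM}(U+\alpha G)-U\|$ is nondecreasing in $\alpha>0$, and its quotient by $\alpha$ is nonincreasing \cite[Proposition~2.1]{HZ}. Hence $\|\Delta^k\|\le\max\{1,1/\alpha_{\min}\}\|D^k\|$.

Suppose that $U^0,\dots,U^k\in\cL$. By compactness, $D^k$ and $\theta_k$ are uniformly bounded, so $\nu_k\gtrsim1$. For $0\le s\le\nu_k$ we have $Z(U^k+sD^k)\succeq(1-\tau)Z(U^k)$. Thus $\nabla g$ has a uniform Lipschitz constant $L$ on these segments, and
\[
g(U^k+sD^k)\ge g(U^k)+sw_k(1-L\alpha_{\max}s/2).
\]
Consequently $\sigma_k\nu_k\ge\min\{\nu_k,2\beta(1-\gamma)/(L\alpha_{\max})\}\gtrsim1$, and
\[
0\le w_k\lesssim R_k-e_{k+1},\qquad e_{k+1}\le e_k+L\alpha_{\max}w_k/2.
\]
In particular $R_{k+1}\le R_k$ and $U^{k+1}\in\cL$, so these estimates hold for all $k$.

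For $j\ge k$ they give $w_j\lesssim R_k-e_{j+1}$, and then $R_k-e_j\lesssim R_k-e_{j+1}$. There is $l\in\{k+1,\dots,k+M\}$ with $e_l=R_{k+M}$. Applying the last estimate at most $M$ times, we obtain
\[
w_k+R_k-e_k\lesssim R_k-R_{k+M}.
\]
It remains to note that $\sum_{j\ge k}(R_j-R_{j+M})\le MR_k$.
\end{proof}

We now derive a quasi-Fej\'er inequality. Such inequalities are a standard way to prove convergence of projected gradient methods; see, e.g., \cite{FLP}. Our lower bounds will come from applying it to points $Y$ that are not optimal.

\begin{lemma}\label{fejer}
There is $c_0>0$ such that, for all $Y\in\cF$ and $l\ge k$,
\begin{equation}\label{F}
\|U^l-Y\|^2\le\|U^k-Y\|^2+2(T_l-T_k)\bigl(e(Y)-R_l\bigr)+c_0R_k.
\end{equation}
Furthermore, $R_k\to0$, and $U^k$ converges to a point $U^\infty\in\cF^*$.
\end{lemma}

\begin{proof}
By \eqref{proj} and concavity,
\[
\ip{D^j}{U^j-Y}\le\alpha_j\bigl(\ip{\nabla g(U^j)}{U^j-Y}+w_j\bigr)\le\alpha_j(e(Y)-e_j+w_j).
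\]
Therefore
\[
\|U^{j+1}-Y\|^2\le\|U^j-Y\|^2+2(T_{j+1}-T_j)(e(Y)-e_j)+3\alpha_{\max}w_j.
\]
For $j<l$ we have $-e_j\le-R_l+(R_j-e_j)$. Summing over $k\le j<l$ and using \eqref{sum} proves \eqref{F}.

Taking $Y\in\cF^*$ and $k=0$ gives $R_l\to0$, so every cluster point is optimal. Let $Y$ be a cluster point. Then $\sup_{l\ge k}\|U^l-Y\|^2\le\|U^k-Y\|^2+c_0R_k$, and the right-hand side tends to zero along a subsequence.
\end{proof}

From now on, estimates along a single run are understood for all large $k$, with constants that may depend on the run.

\begin{lemma}\label{upper}
Suppose that $t\ge2$ and $\dist(U^k,\cF^*)^t\lesssim R_k$. Then $\|U^k-U^\infty\|\lesssim R_k^{1/t}$. If $t=2$, then $R_k\to0$ R-linearly. If $t>2$, then $R_k\lesssim k^{-t/(t-2)}$.
\end{lemma}

\begin{proof}
With $Y=P_{\cF^*}(U^k)$, inequality \eqref{F} gives $\|U^l-Y\|^2+(l-k)R_l\lesssim R_k^{2/t}$ for $l\ge k$. The cases $l=k$ and $l\to\infty$ prove the first claim. Moreover, once $R_k\le2^{-i}$, it takes $O(2^{i(1-2/t)})$ further iterations to reach $R_l\le2^{-i-1}$. Summing over $i$ proves the rest.
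\end{proof}

We turn to the geometry of $\cM$. Put $\cE_h:=\operatorname{range}\cQ_h^\top$ and $\cE:=\R^m\times\cE_1\times\dots\times\cE_H$, and write $D=(D_y,D_1,\dots,D_H)$ for $D\in\cE$. Within $\cE$, the set $\cM$ is described by finitely many convex inequalities $\varphi_i\le0$, each involving one block. If $h$ is not curved, we use affine inequalities that define the polytope $\cS_h$. If $h$ is curved, we use the single function
\[
\varphi_h(S):=\min\{\|z\|_{q_h}^{q_h}\mid\cQ_h^\top(z)=S\}-\lambda_h^{q_h}\qquad(S\in\cE_h).
\]

Fix any $U^*\in\cF^*$. Let $I$ index the constraints that are active at $U^*$, and let $I_c\subseteq I$ consist of the active curved indices. For $i\in I\setminus I_c$, the function $u_i(D):=-\varphi_i(U^*+D)$ is linear. The next lemma supplies its counterpart for $h\in I_c$. Put $\ql_h:=\min\{2,q_h\}>1$ and $\qu_h:=\max\{2,q_h\}$.

\begin{lemma}\label{shape}
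For $h\in I_c$, there are a linear function $u_h\ne0$ on $\cE_h$ and a subspace $\cW_h\subseteq\cE_h$ such that, for $D_h$ in any bounded subset of $\cE_h$,
\begin{equation}\label{curv}
\varphi_h(S_h^*+D_h)+u_h(D_h)\asymp\dist(D_h,\cW_h)^{\ql_h}+\|D_h\|^{\qu_h}.
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $h$. Let $z^*\ne0$ attain the minimum that defines $\varphi(S^*)$, and let $\pi$ be the gradient of $\|\cdot\|_q^q$ at $z^*$. Then $\pi$ is nonzero and orthogonal to $\ker\cQ^\top$, so $u(\cQ^\top(v)):=-\pi^\top v$ defines a nonzero linear function. The left-hand side of \eqref{curv} is the minimum of
\[
\psi(v):=\|z^*+v\|_q^q-\|z^*\|_q^q-\pi^\top v\quad\text{subject to}\quad\cQ^\top(v)=D,
\]
and the minimizer is bounded when $D$ is bounded.

The function $\psi$ is separable. Its $j$th term equals $|v_j|^q$ if $z_j^*=0$. If $z^*_j\ne0$, the term is $\asymp v_j^2$ on bounded sets, by strict convexity and Taylor's formula. Split $v=v'+v''$, where $v''$ collects the coordinates outside the support of $z^*$ if $q>2$, and those in the support if $q\le2$. In both cases
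\[
\psi(v)\asymp\|v'\|^{\ql}+\|v''\|^{\qu}\asymp\|v'\|^{\ql}+\|v\|^{\qu}
\]
on bounded sets. Let $\cW:=\{\cQ^\top(v)\mid v'=0\}$. If $\cQ^\top(v)=D$, then $\dist(D,\cW)\lesssim\|v'\|$ and $\|D\|\lesssim\|v\|$, which proves the lower estimate. For the upper estimate, choose a linear right inverse of $\cQ^\top$ that maps $\cW$ into $\{v\mid v'=0\}$. The image $v$ of $D$ satisfies $\|v'\|\lesssim\dist(D,\cW)$ and $\|v\|\lesssim\|D\|$.
\end{proof}

We regard $u_h$ as a function on $\cE$. Then $u_i(U-U^*)\ge0$ for all $i\in I$ and $U\in\cM$.

The following construction is in the spirit of facial reduction \cite{BW,LLP} and of the decompositions in \cite{WP,YLP}. A \emph{test} is a pair $(\Gamma,t)$, where $\Gamma$ is a linear map on $\cE$ and $t\ge1$ is its \emph{label}. A list of tests defines polyhedral cones
\[
K(s):=\{D\in\cE\mid u_i(D)\ge0\ (i\in I),\quad\Gamma D=0\text{ for all tests }(\Gamma,t)\text{ with }t\le s\}.
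\]
We start with the list $(\ell,1),(\cB,2)$ and visit the labels in increasing order. At a label $s$, we \emph{lock} each $h\in I_c$ that is not yet locked and for which $u_h$ vanishes on $K(s)$. This means that we put $s_h:=s$ and append the two tests
\begin{equation}\label{tests}
\bigl(D\mapsto D_h-P_{\cW_h}(D_h),\ \ql_hs_h\bigr),\qquad\bigl(D\mapsto D_h,\ \qu_hs_h\bigr).
\end{equation}
The new labels exceed $s$, so the cones already visited do not change. The process ends with at most $2H+2$ tests.

Let $1=t_1<\dots<t_J$ be the labels at $U^*$, and put $t_0:=0$ and $t_{J+1}:=\infty$. No $u_h$ with $h\in I_c$ vanishes on $K(t_0)$. Every cone $K(s)$ contains the subspace
\[
\cV:=\{D\in\cE\mid\ell(D)=0,\ \cB(D)=O,\ u_i(D)=0\ (i\in I),\ D_h=O\ (h\in I_c)\}.
\]
On $U^*+\cV$, the functions $Z$, $g$ and $\varphi_i$ $(i\in I)$ are constant. Hence a point of $U^*+\cV$ is optimal as soon as it satisfies the inactive constraints, and this is the case near $U^*$. We put $r(U):=\dist(U-U^*,\cV)$ and $r_k:=r(U^k)$.

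\begin{lemma}\label{eb}
Every label $t\ge2$ belongs to $\Lambda$. For every label $t$,
\begin{equation}\label{EB}
\dist(U-U^*,K(t))\lesssim e(U)^{1/t}\qquad(U\in\cL).
\end{equation}
\end{lemma}

\begin{proof}
The cone $K(0)$ is a product over the blocks. By \eqref{curv}, the feasible directions at $U^*$ are dense in it. So $\ell\ge0$ on each factor, and the equation $\ell(D)=0$ splits over the blocks. For $1\le s<2$, the cone $K(s)$ is therefore a product, and the factor of a block that is not yet locked is the same as for $s=1$. Hence $s_h\notin(1,2)$ for all locked $h$.

A label $t\ge2$ other than $2$ thus has the form $\omega_hs_h$ with $\omega_h\in\{2,q_h\}$. Here either $s_h=1$ and $\omega_h\ge2$, or $s_h\ge2$ is a label formed from indices that were locked before $h$. Induction gives $t\in\Lambda$.

Next let $D=U-U^*$. We prove $\|\Gamma D\|\lesssim e(U)^{1/t}$ for all tests $(\Gamma,t)$, by induction on the label. For the two initial tests this is \eqref{growth}. Suppose that it holds for all labels up to $s$. By Hoffman's theorem~\cite{Hof}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. Since $e$ is bounded on $\cL$, this gives \eqref{EB} for the label $s$. If $s_h=s$, then $u_h$ vanishes on $K(s)$, so $u_h(D)\lesssim e(U)^{1/s}$. Now \eqref{curv} and $\varphi_h(S_h)\le0$ give the claim for the tests \eqref{tests}.
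\end{proof}

Conversely, each direction in these cones can be approximated by feasible points with a small gap. We use the convention $a^\infty:=0$.

\begin{lemma}\label{valley}
Let $t_j\ge2$ be a label and $t:=t_{j+1}$. For every sufficiently small $W\in K(t_j)$, there is $Y\in\cF$ such that
\[
\|Y-U^*-W\|\le a/10,\qquad e(Y)\lesssim a^t,\qquad\text{where }a:=\dist(W,\cV).
\]
The constant does not depend on $W$.
\end{lemma}

\begin{proof}
If $a=0$, take $Y=U^*+W$. Otherwise write $W=P_{\cV}(W)+a\Xi$, where $\Xi\in K(t_j)$ is a unit vector. For $0\le i\le j$, fix $\Xi_i\in\ri K(t_i)$ with $\|\Xi_i\|\le1/20$. Let $\kappa\in(0,1]$ be a constant to be chosen. Put $\epsilon:=(a/\kappa)^t$, so that $\epsilon=0$ if $t=\infty$, and define
\[
G:=a(\Xi+\Xi_j)+\kappa\sum_{i<j}\epsilon^{1/t_{i+1}}\Xi_i,\qquad Y:=U^*+P_{\cV}(W)+G.
\]
For fixed $\kappa$ the sum is $o(a)$. So, for small $W$, we have $\epsilon\le1$ and $\|Y-U^*-W\|\le a/10$.

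A test $(\Gamma,s)$ annihilates $K(t_i)$ unless $t_{i+1}\le s$. Also $a=\kappa\epsilon^{1/t_{j+1}}$ when $t<\infty$. Therefore
\begin{equation}\label{testG}
\|\Gamma G\|\lesssim\kappa\epsilon^{1/s}\quad\text{for every test }(\Gamma,s),
\end{equation}
with a constant independent of $\kappa$.

We check that $Y$ is feasible. Each $u_i$ is nonnegative on every summand of $G$, so the active affine constraints hold. For $h\in I_c$, recall that a linear function which is nonnegative but not identically zero on a cone is positive on its relative interior. If $h$ is locked at $s_h=t_{i+1}\le t_j$, then $u_h(\Xi_i)>0$. By \eqref{curv} and \eqref{testG},
\[
\varphi_h(S_h^*+G_h)\le\bigl(-\kappa u_h(\Xi_i)+O(\kappa^{\ql_h})\bigr)\epsilon^{1/s_h}.
\]
We fix $\kappa$ so small that all these bounds are nonpositive. For every other $h\in I_c$ we have $u_h(\Xi_j)>0$, and so
\[
\varphi_h(S_h^*+G_h)\le-au_h(\Xi_j)+O(a^{\ql_h})\le0
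\]
for small $a$. Since $Y$ is close to $U^*$, the inactive constraints hold and $Y\in\cL$. Finally, \eqref{growth} and \eqref{testG} give $e(Y)\lesssim\ell(G)+\|\cB(G)\|^2\lesssim\epsilon\lesssim a^t$.
\end{proof}

The next lemma turns a condition at one iteration into a lower bound for all later iterations.

\begin{lemma}\label{persist}
Let $t_j\ge2$ be a label and $t:=t_{j+1}$. There are $\eta,\delta>0$, independent of the run, with the following property. If $\|U^l-U^*\|\le\delta$ for all $l\ge k_0$ and $R_{k_0}<\eta r_{k_0}^{t_j}$, then $r_l\gtrsim l^{-1/(t-2)}$. For $t=\infty$ this means $r_l\gtrsim1$.
\end{lemma}

\begin{proof}
Call $k\ge k_0$ \emph{good} if $R_k<\eta r_k^{t_j}$. Let $k$ be good and put $a:=r_k\in(0,\delta]$, where $\delta\le1$. By \eqref{EB}, the vector $W:=P_{K(t_j)}(U^k-U^*)$ satisfies $\|U^k-U^*-W\|\lesssim\eta^{1/t_j}a$. Choose $\eta$ so that this distance is at most $a/10$ and $c_0\eta\le1/16$.

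We have $\|W\|\le\delta$ and $\dist(W,\cV)\le11a/10$. For small $\delta$, Lemma~\ref{valley} gives $Y\in\cF$ with $\|Y-U^k\|\le a/4$ and $e(Y)\le c_1a^t$, where $c_1>0$ is a constant. By \eqref{F},
\[
\|U^l-Y\|^2\le a^2/8+2\alpha_{\max}c_1(l-k)a^t\qquad(l\ge k).
\]
As long as the last term is at most $a^2/8$, we have $\|U^l-U^k\|\le3a/4$ and hence $r_l\ge a/4$. This settles the case $t=\infty$.

For $t<\infty$, we obtain $r_l\ge a/4$ for $k\le l\le k+N$, where $N:=\lfloor a^{2-t}/(16\alpha_{\max}c_1)\rfloor$. For small $\delta$ we have $N\asymp a^{2-t}$, and the projection of $U^k$ onto $U^*+\cV$ is optimal. Using that projection in \eqref{F} gives
\[
R_{k+N}\lesssim(a^2+c_0R_k)/N\lesssim a^t.
\]
Since $t>t_j$, a further reduction of $\delta$ ensures $R_{k+N}<\eta(a/4)^{t_j}$. Thus $k+N$ is good.

Repeating this step produces good indices $k_0<k_1<\cdots$. If $i\ge1$ and $k_i\le l\le k_{i+1}$, then $r_l\ge r_{k_{i-1}}/16$ and $l\ge k_i-k_{i-1}\gtrsim r_{k_{i-1}}^{2-t}$. These two inequalities prove the claim.
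\end{proof}

\begin{lemma}\label{order}
Let $U^*$ be the limit of a run. Either $R_k$ and $\|U^k-U^*\|$ tend to zero R-linearly, or there is a label $\rho>2$ at $U^*$ such that
\begin{equation}\label{ord}
\|U^k-U^*\|\asymp k^{-1/(\rho-2)},\qquad R_k\asymp k^{-\rho/(\rho-2)}.
\end{equation}
\end{lemma}

\begin{proof}
If a label $t_j\ge2$ fails to satisfy $r_k^{t_j}\lesssim R_k$, then the hypotheses of Lemma~\ref{persist} hold at some large $k_0$. For $j=J$ this would contradict $r_k\to0$. Hence there is a least label $\rho\ge2$ with $r_k^\rho\lesssim R_k$.

For large $k$ we have $\dist(U^k,\cF^*)\le r_k$, so Lemma~\ref{upper} applies with $t=\rho$. If $\rho=2$, we are done. Otherwise Lemma~\ref{persist} applies to the label preceding $\rho$, and
\[
k^{-1/(\rho-2)}\lesssim r_k\le\|U^k-U^*\|\lesssim R_k^{1/\rho}\lesssim k^{-1/(\rho-2)}.\qedhere
\]
\end{proof}

To pass from orders to limits, we need three known facts. \emph{Definable} refers to the o-minimal structure $\R_{\mathrm{an}}^{\R}$ generated by the restricted analytic functions and the real powers \cite{Mil}. The set $\cL$ and the restriction of $e$ to $\cL$ are definable, because $\det Z$ ranges there over a compact subset of $(0,\infty)$.
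\begin{itemize}
\item[(A)] A definable function on $(0,1)$ either vanishes near $0$ or is asymptotic to $ca^s$ as $a\downarrow0$, for some $c\ne0$ and $s\in\R$ \cite{Mil}.
\item[(B)] Let $\Psi$ be lower semicontinuous and definable, let $\Psi_\infty\in\R$, and fix a bounded set. There are $c>0$ and $\vartheta\in(0,1]$ such that, at each point $x$ of this set with $0<|\Psi(x)-\Psi_\infty|<c$, all Fr\'echet subgradients have norm at least $c|\Psi(x)-\Psi_\infty|^{1-\vartheta}$. This is the nonsmooth Kurdyka--{\L}ojasiewicz inequality of \cite{BDLS}, combined with (A).
\item[(C)] Let $\Phi$ be lower semicontinuous and convex, with $\Phi(x_0)$ finite. There is a locally absolutely continuous curve $u$ on $[1,\infty)$ with $u(1)=x_0$ and $-u'\in\partial\Phi(u)$ a.e. The function $\Phi\circ u$ is convex and locally absolutely continuous, with derivative $-\|u'\|^2$ \cite[Chapter~III]{Bre}. Consequently, for all $Y$ and $s\le s'$,
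\begin{equation}\label{evi}
\|u(s')-Y\|^2\le\|u(s)-Y\|^2+2(s'-s)\bigl(\Phi(Y)-\Phi(u(s'))\bigr).
\end{equation}
\end{itemize}
The proof below rests on the resemblance between \eqref{F} and \eqref{evi}. Comparing discrete and continuous evolutions through such inequalities is a technique from \cite{NSV}. Self-similar rescaling of gradient flows is used in \cite{BB,CH}.

\begin{lemma}\label{profile}
Suppose that \eqref{ord} holds, and put $\chi:=1/(\rho-2)$. As $a\downarrow0$, the sets
\[
\cG_a:=\{(D,z)\in\cE\times\R\mid U^*+aD\in\cL,\ e(U^*+aD)\le a^\rho z\}
\]
converge to the epigraph of a convex function $\Phi$ that is positively homogeneous of degree $\rho$. There is $W\ne0$ with $\chi W\in\partial\Phi(W)$ such that
\[
T_k^\chi(U^k-U^*)\to W,\qquad T_k^{\chi\rho}e_k\to\Phi(W)=\chi\|W\|^2/\rho.
\]
\end{lemma}

\begin{proof}
We divide the proof into four parts.

\emph{The limit function.} The sets $\cG_a$ are closed and convex, contain the origin, and form a definable family. By (A), $\dist(x,\cG_a)$ converges for each $x$. These functions are $1$-Lipschitz, so the convergence is uniform on bounded sets. Taking cluster points of nearest points shows that the limit is the distance to its zero set $\cG$, which is closed, convex and definable. On a fixed ball, the supremum of $|\dist(\cdot,\cG_a)-\dist(\cdot,\cG)|$ is definable in $a$ and tends to zero. By (A), it is bounded by a positive power of $a$ for small $a$.

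The set $\cG$ is the epigraph of a lower semicontinuous convex function $\Phi:\cE\to[0,\infty]$ with $\Phi(0)=0$. It is homogeneous because $(sD,s^\rho z)\in\cG_a$ is equivalent to $(D,z)\in\cG_{sa}$.

\emph{Comparison with the flow of $\Phi$.} Let $i$ be a large integer and $a:=2^{-i\chi}$, so that $2^ia^\rho=a^2$. For $s\in[1,2]$, let $k$ be the largest index with $T_k\le2^is$, and put
\[
v_i(s):=(U^k-U^*)/a,\qquad z_i(s):=R_k/a^\rho.
\]
The points $(v_i(s),z_i(s))$ lie in $\cG_a$. By \eqref{ord}, they also lie in a ball about the origin that does not depend on $i$. On this ball the distances to $\cG_a$ and $\cG$ differ by $O(\epsilon_i)$, where $\epsilon_i:=2^{-\delta i}$ for some $\delta\in(0,1]$. Let $\tilde v_i(s)$ be the first component of $P_{\cG}(v_i(s),z_i(s))$. Then
\begin{equation}\label{tilde}
\tilde v_i(s)=v_i(s)+O(\epsilon_i),\qquad\Phi(\tilde v_i(s))\le z_i(s)+O(\epsilon_i).
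\end{equation}

Let $(Y,\Phi(Y))$ lie in the ball, and let $(Y_a,z_a)$ be its projection onto $\cG_a$. Apply \eqref{F} to $U^*+aY_a$ and divide by $a^2$. Since $R_k/a^2=O(2^{-i})$ and $|T_k-2^is|\le\alpha_{\max}$, we obtain, for $1\le s\le s'\le2$,
\begin{equation}\label{aevi}
\|\tilde v_i(s')-Y\|^2\le\|\tilde v_i(s)-Y\|^2+2(s'-s)\bigl(\Phi(Y)-z_i(s')\bigr)+O(\epsilon_i).
\end{equation}

Let $u$ be the curve in (C) with $u(1)=\tilde v_i(1)$. Both $\Phi(u)$ and $\|u\|$ are nonincreasing, the latter by \eqref{evi} with $Y=0$. So $(u,\Phi(u))$ stays in the ball. Add \eqref{aevi} with $Y=u(s)$ to \eqref{evi} with $Y=\tilde v_i(s')$, and use \eqref{tilde}:
\[
\|\tilde v_i(s')-u(s')\|^2\le\|\tilde v_i(s)-u(s)\|^2+2(s'-s)\bigl(\Phi(u(s))-\Phi(u(s'))\bigr)+O(\epsilon_i).
\]
Summing over a partition of $[1,s]$ into $N=\lceil\epsilon_i^{-1/2}\rceil$ equal parts yields
\begin{equation}\label{shadow}
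\|\tilde v_i(s)-u(s)\|^2=O(1/N+N\epsilon_i)=O(\epsilon_i^{1/2})\qquad(1\le s\le2).
\end{equation}
Next use \eqref{aevi} with $s'=2$, $s=2-\epsilon_i^{1/4}$ and $Y=u(s)$. Together with \eqref{shadow} and the convexity of $\Phi\circ u$, this gives
\begin{equation}\label{endvalue}
z_i(2)\le\Phi(u(s))+O(\epsilon_i^{1/4})\le\Phi(u(2))+O(\epsilon_i^{1/4}).
\end{equation}

\emph{Convergence of the rescaled run.} With $u$ as above, put $x_i(s):=s^\chi u(s)$, and let $\Psi:=\Phi-\frac\chi2\|\cdot\|^2$. Homogeneity and $\chi(\rho-1)=\chi+1$ show that $-sx_i'\in\partial\Phi(x_i)-\chi x_i$, so $-sx_i'$ is a Fr\'echet subgradient of $\Psi$ at $x_i$. From (C) and Euler's identity $\rho\Phi(u)=-\ip{u'}{u}$, we get
\begin{equation}\label{diss}
\frac{d}{ds}\Psi(x_i(s))=-s\|x_i'(s)\|^2\quad\text{a.e.}
\end{equation}
We have $v_{i+1}(1)=2^\chi v_i(2)$ and $z_{i+1}(1)=2^{\chi\rho}z_i(2)$. Hence \eqref{tilde}, \eqref{shadow} and \eqref{endvalue} give
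\begin{equation}\label{jump}
x_{i+1}(1)=x_i(2)+O(\epsilon_i^{1/4}),\qquad\Psi(x_{i+1}(1))\le\Psi(x_i(2))+O(\epsilon_i^{1/4}).
\end{equation}
Thus $\Psi$ is bounded along the successive curves, is nonincreasing on each, and has summable upward jumps between them. It therefore converges to some $\Psi_\infty$.

Take $\vartheta$ from (B) and put $\phi(y):=\operatorname{sign}(y-\Psi_\infty)|y-\Psi_\infty|^\vartheta$. For large $i$, (B) and \eqref{diss} give $\|x_i'\|\lesssim-\frac d{ds}\phi(\Psi(x_i))$ a.e.\ on the set where $\Psi(x_i)\ne\Psi_\infty$. The remaining set is an interval, possibly empty, on which $x_i$ is constant. Hence
\[
\int_1^2\|x_i'(s)\|\,ds\lesssim\phi(\Psi(x_i(1)))-\phi(\Psi(x_i(2))).
\]
The function $\phi$ is increasing and $\vartheta$-H\"older. By \eqref{jump}, the sum of the right-hand sides over $i$ is bounded by a telescoping sum plus $O(\sum_i\epsilon_i^{\vartheta/4})$. So the lengths of the curves and the jumps between them are summable, and $x_i(s)$ converges uniformly in $s$ to a constant vector $W$. Taking $s=T_k/2^i$ in \eqref{tilde} and \eqref{shadow} gives $T_k^\chi(U^k-U^*)\to W$. By \eqref{ord}, $W\ne0$.

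\emph{The objective values.} The curves $u$ converge to $s^{-\chi}W$ as $i\to\infty$. By lower semicontinuity, $\Phi(W)<\infty$ and the limit curve satisfies \eqref{evi}. Put $s=1$ there, divide by $s'-1$ and let $s'\downarrow1$. This gives $\chi W\in\partial\Phi(W)$, and Euler's identity gives $\rho\Phi(W)=\chi\|W\|^2$.

The convergence of $\cG_a$ implies $\liminf T_k^{\chi\rho}e_k\ge\Phi(W)$. For the opposite bound, fix $\kappa\in(0,1)$. Given $l$, let $k$ be the largest index with $T_k\le\kappa T_l$, and put $a:=T_k^{-\chi}$. As $l\to\infty$, there are points $Y\in\cL$ with $Y=U^*+aW+o(a)$ and $e(Y)\le a^\rho(\Phi(W)+o(1))$. By \eqref{F},
\[
R_l\le e(Y)+\frac{o(a^2)}{T_l-T_k}\le a^\rho(\Phi(W)+o(1)).
\]
Thus $\limsup T_l^{\chi\rho}e_l\le\kappa^{-\chi\rho}\Phi(W)$, and we let $\kappa\uparrow1$.
\end{proof}

We are now ready for the main result.

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold. For any parameters and any $U^0\in\cF$, the run of Algorithm~1 converges to a solution $U^*$ of \eqref{D}. We have $T_k\asymp k$ and $\|X^k-X^*\|^2\lesssim g^*-g(U^k)$. Exactly one of the following statements holds.
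\begin{itemize}
\item[\rm(a)] The sequences $U^k$, $X^k$ and $g(U^k)$ converge R-linearly, and $k(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\downarrow0$.
\item[\rm(b)] There are $\rho\in\Lambda$ with $\rho>2$ and a vector $W\ne0$ such that
\begin{align*}
U^k&=U^*+T_k^{-1/(\rho-2)}\bigl(W+o(1)\bigr),\\
g^*-g(U^k)&=T_k^{-\rho/(\rho-2)}\left(\frac{\|W\|^2}{\rho(\rho-2)}+o(1)\right).
\end{align*}
Moreover, $k(\varepsilon)\asymp\varepsilon^{-(\rho-2)/(\rho-1)}$ as $\varepsilon\downarrow0$, and $X^k$ does not converge R-linearly.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\bar e>e(U^0)$. The first assertions are in Lemmas~\ref{level}--\ref{fejer}. The first case of Lemma~\ref{order} gives (a), because $\|\Delta^k\|^2\lesssim R_k$ by \eqref{sum}. In the second case, Lemmas~\ref{eb} and~\ref{profile} give $\rho\in\Lambda$ and the two formulas in (b).

We estimate $k(\varepsilon)$ in this case. By \eqref{sum} and \eqref{ord},
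\[
\min_{k\le j<2k}\|\Delta^j\|\lesssim(R_k/k)^{1/2}\lesssim k^{-(\rho-1)/(\rho-2)},
\]
which proves the upper bound. For the lower bound, put $a:=T_k^{-1/(\rho-2)}$ and $\widehat U:=U^k+\Delta^k$. Since $\|\Delta^k\|\lesssim R_k^{1/2}=o(a)$, we have $(\widehat U-U^*)/a\to W$, and $\widehat U\in\cL$ for large $k$. The convergence of $\cG_a$ and $\Phi(W)>0$ then give $e(\widehat U)\gtrsim a^\rho$. On the other hand, concavity and the projection inequality for $\widehat U$ give
\[
e(\widehat U)\le\ip{\nabla g(\widehat U)}{U^*-\widehat U}\le\ip{\nabla g(\widehat U)-\nabla g(U^k)+\Delta^k}{U^*-\widehat U}\lesssim a\|\Delta^k\|.
\]
Hence $\|\Delta^k\|\gtrsim k^{-(\rho-1)/(\rho-2)}$. No $\Delta^k$ vanishes, as the run is not eventually constant. The lower bound follows.

Finally, $y^{k+1}-y^k=(T_{k+1}-T_k)\cA(X^*-X^k)$ and $g(U^k)=b^\top y^k-\mu\log\det X^k+n\mu$. R-linear convergence of $X^k$ would thus imply that of $g(U^k)$, contrary to the second formula.
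\end{proof}

We call $\rho$ the \emph{exponent} of the run, and put $\rho:=2$ in case (a). The slowest runs of an instance can be read from a single solution.

\begin{theorem}\label{worst}
Construct the cones at a point $U^*\in\ri\cF^*$. There is a least label $\rho^*\ge2$ with $K(\rho^*)=\cV$. For any parameters, every run has exponent at most $\rho^*$, and all runs from some nonempty relatively open subset of $\cF$ have exponent $\rho^*$. In particular, Algorithm~1 is R-linearly convergent from every initial point if and only if $K(2)=\cV$.
\end{theorem}

\begin{proof}
Let $D\in\cF^*-U^*$. Then $U^*\pm sD\in\cF^*$ for small $s>0$, so $u_i(D)=0$ for $i\in I$. Now \eqref{growth} and \eqref{curv} give $D\in\cV$. Thus $\cF^*\subseteq U^*+\cV$. For small $W\in K(t_J)$, Lemma~\ref{valley} gives an optimal $Y$, whence $\dist(W,\cV)\le\dist(W,\cV)/10$. So $K(t_J)=\cV$, and $\rho^*$ exists.

For $U\in\cL$, let $\bar U$ be its projection onto $U^*+\cV$. Finite convex functions are Lipschitz on bounded sets, so there is $c>0$ with $\varphi_i(\bar U)\le c\,r(U)$ and $\varphi_i(U^*)\le-1/c$ for all $i\notin I$. By convexity, the point
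\[
\frac{\bar U+c^2r(U)U^*}{1+c^2r(U)}\in U^*+\cV
\]
satisfies these constraints, and so it is optimal. With \eqref{EB}, we obtain $\dist(U,\cF^*)\lesssim r(U)\lesssim e(U)^{1/\rho^*}$. Since $\bar e$ is arbitrary, Lemma~\ref{upper} shows that no run has an exponent above $\rho^*$.

It remains to treat $\rho^*=t_{j+1}>2$. With $\eta,\delta$ from Lemma~\ref{persist}, consider the relatively open set
\[
\bigl\{U\in\cF\bigm|e(U)<\min\{\bar e,\eta\,r(U)^{t_j}\},\ \|U-U^*\|^2+c_0e(U)<\delta^2\bigr\}.
\]
It is nonempty. Indeed, Lemma~\ref{valley} applied to small $W\in K(t_j)\setminus\cV$ gives points $Y\to U^*$ with $r(Y)>0$ and $e(Y)\lesssim r(Y)^{\rho^*}$. By \eqref{F}, a run from this set stays within distance $\delta$ of $U^*$. Lemma~\ref{persist} then gives $\dist(U^k,\cF^*)\ge r_k\gtrsim k^{-1/(\rho^*-2)}$, so its exponent is $\rho^*$.
\end{proof}

\section{Examples}\label{sec:ex}

In this section we compute the exponents for three classes of problems. If no index is curved, then $\Lambda=\{2\}$ and every run is R-linear, as one expects from \cite{LT}. We therefore concentrate on curved indices. We will use the following observation. If $h$ is curved and $\cQ_h(X^*)\ne0$, then $D_h\mapsto-X^*\bullet D_h$ is nonzero on $\cE_h$ and nonnegative on feasible directions. So $h\in I_c$, this function is a positive multiple of $u_h$, and $s_h=1$.

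\subsection{Log-likelihood minimization with an $\ell_p$-norm}

The first test problem in \cite[Section~4.1]{NY} is
\begin{equation}\label{test}
\min_{X\succ O}\ C\bullet X-\mu\log\det X+\lambda\|\vect(X)\|_p\quad\text{s.t.}\quad X_{ij}=0\ \ ((i,j)\in\Omega),
\end{equation}
where $\vect(X):=(X_{ij})_{i<j}$ and $\cA(X):=(X_{ij})_{(i,j)\in\Omega}$. Let $q$ be the conjugate exponent of $p$.

\begin{proposition}
Let $\Omega$ be a nonempty set of pairs $i<j$, and suppose that $X^*$ is not diagonal. If $p=1$ or $p\ge2$, every run on \eqref{test} is R-linear. If $1<p<2$, every run is either R-linear or satisfies
\[
g^*-g(U^k)\sim\frac{N\kappa}{q}\left(\frac{3}{2\kappa(q-2)T_k}\right)^{p/(2-p)},\qquad k(\varepsilon)\asymp\varepsilon^{-(2-p)},
\]
where $\kappa:=\lambda^{1-q}\|\vect(X^*)\|_p$ and $N\in\{1,\dots,|\Omega|\}$. The second alternative holds on a nonempty relatively open set of initial points.
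\end{proposition}

\begin{proof}
We may assume $1<p<\infty$. Since $s_1=1$, the labels are $1$, $2$ and $q$, which settles $q\le2$.

Let $q>2$. Equality in H\"older's inequality shows that $z^*$ has the same support as $\vect(X^*)$ and that $\ell=(\kappa/q)u_1$. In particular, $z^*$ vanishes on $\Omega$. It follows that $K(2)$ consists of the vectors $D(\zeta):=(\zeta,\cA^\top(\zeta))$ with $\zeta\in\R^\Omega$, while $K(q)=\{0\}$. By \eqref{EB}, the dual solution is unique, and Theorem~\ref{worst} applies with $\rho^*=q$.

We compute $\Phi$. By \eqref{EB}, it is infinite outside $K(2)$. If $U=(y,\vect^\top(z))\in\cF$, then concavity and the formula for $\psi$ in Lemma~\ref{shape} give
\[
e(U)\ge\ell(U-U^*)\ge(\kappa/q)\|z_\Omega\|_q^q.
\]
Conversely, take $y=y^*+a\zeta$. Let $z$ equal $a\zeta$ on $\Omega$ and $(1-a^q\|\zeta\|_q^q/\lambda^q)^{1/q}z^*$ elsewhere. For small $a$ this point is feasible, with $\cB(U-U^*)=O(a^q)$ and $e(U)=(\kappa/q)a^q\|\zeta\|_q^q+O(a^{2q})$. Hence $\Phi(D(\zeta))=(\kappa/q)\|\zeta\|_q^q$.

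We have $\|D(\zeta)\|^2=\frac32\|\zeta\|^2$. For $W=D(\zeta)$, the condition $\chi W\in\partial\Phi(W)$ therefore reads $\frac32\chi\zeta_{ij}=\kappa|\zeta_{ij}|^{q-2}\zeta_{ij}$. Each nonzero entry of $\zeta$ thus has modulus $(3\chi/(2\kappa))^\chi$. Let $N$ be the number of these entries. The claim follows from Lemma~\ref{profile} and Theorem~\ref{main}, since $q/(q-2)=p/(2-p)$ and $(q-2)/(q-1)=2-p$.
\end{proof}

For the values $p=3/2$ and $p=4/3$ used in \cite{NY}, the slow runs have gaps $\Theta(k^{-3})$ and $\Theta(k^{-2})$, respectively.

\subsection{A chain of overlapping regularizers}

The set of exponents in Theorem~\ref{main} cannot be reduced.

\begin{proposition}
Let $p_1,\dots,p_H$ be given, and let $\rho\in\Lambda$ with $\rho>2$. There is an instance with $n=H+1$ and $m=1$ that satisfies Assumption~\ref{ass} and has $\rho^*=\rho$.
\end{proposition}

\begin{proof}
Write $\rho=\omega_0\cdots\omega_H$ as in \eqref{Lambda}. Put $\cQ_h:=0$ if $h\ge1$ and $\omega_h=1$. Renumber the other indices $h\ge1$ as $1,\dots,d$ in such a way that $\omega_0\omega_1\ge2$. Choose linearly independent $F_1,\dots,F_{d+1}\in\Sn$ of trace zero, except that $F_1$ has trace one if $\omega_0=1$. For $h\le d$ and $z\in\R^2$, define
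\[
\cQ_h^\top(z):=\begin{cases}z_1F_h+z_2F_{h+1}&\text{if }\omega_h=q_h,\\
2^{-1/p_h}(z_1+z_2)F_h+(z_1-z_2)F_{h+1}&\text{otherwise.}\end{cases}
\]
Let $\mu=\lambda_h=1$, $\cA(X):=F_{d+1}\bullet X$, $b:=0$ and $C:=I_n-\sum_{h\le d}F_h$, where $I_n$ is the identity matrix.

Consider the point $U^*$ with $y^*=0$ and $S_h^*=F_h$ for $h\le d$. It corresponds to $z^*=(1,0)$ in the first case and to $z^*=2^{-1/q_h}(1,1)$ in the second. We have $X(U^*)=I_n$, and $S_h^*$ maximizes the trace over $\cS_h$. So Assumption~\ref{ass} holds and $U^*$ is optimal.

Write $D_h=-\xi_hF_h+\zeta_hF_{h+1}$ and $\xi_{d+1}:=D_y$. Then $u_h$ is a positive multiple of $\xi_h$. We have $\ell(D)=\xi_1$ if $\omega_0=1$, and $\ell=0$ otherwise. The equation $\cB(D)=O$ reads
\[
\xi_1=0,\qquad\xi_{h+1}=\zeta_h\quad(1\le h\le d).
\]
Thus $s_1=\omega_0$. By the proof of Lemma~\ref{shape}, in the first case $\cW_h$ is $\R F_{h+1}$ for $q_h>2$ and $\R F_h$ for $q_h\le2$. In the second case it is $\{O\}$ for $q_h>2$ and $\cE_h$ for $q_h<2$. In all cases, the tests of block $h$ allow $D_h=F_{h+1}$ below the label $\omega_hs_h$, and force $\zeta_h=0$ at that label.

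Let $\Xi_h$ be the direction with $\zeta_h=\xi_{h+1}=1$ and all other coordinates zero. It is annihilated by $\ell$ and $\cB$. For $h<d$ we have $u_{h+1}(\Xi_h)>0$, so $h+1$ cannot be locked below the label $\omega_hs_h$. It is locked at this label, since $\omega_hs_h\ge2$ and hence $\xi_{h+1}=\zeta_h=0$ there. By induction, $\omega_ds_d=\rho$. Finally, $\Xi_d\in K(s)$ for $s<\rho$, while $K(\rho)=\{0\}$. Thus $\cF^*=\{U^*\}$ by \eqref{EB}, and $\rho^*=\rho$.
\end{proof}

In particular, the worst exponent for given $p_1,\dots,p_H$ is exactly $2\prod_{h\text{ curved}}\max\{2,q_h\}$.

\subsection{Generic cost matrices}

For almost all data, the product above can be replaced by a maximum.

\begin{proposition}
Fix all data except $C$. For Lebesgue-almost every $C$ for which Assumption~\ref{ass} holds, $\rho^*$ equals $2$ or $q_h$ for some curved $h$. If no $p_h$ lies in $(1,2)$, every run is R-linear for these $C$.
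\end{proposition}

\begin{proof}
Drusvyatskiy and Lewis~\cite{DL} showed that, for almost every linear perturbation of a proper convex function, zero lies in the relative interior of the subdifferential at each minimizer. For \eqref{P} this gives
\[
\mu(X^*)^{-1}=C-\cA^\top(y)+\sum_hS_h,
\]
where each $S_h$ lies in the relative interior of the face of $\cS_h$ exposed by $X^*$. By \eqref{gap}, the point $(y,S_1,\dots,S_H)$ is optimal.

If $h$ is curved and $\cQ_h(X^*)=0$, that face is $\cS_h$, so $\varphi_h(S_h)<0$. By convexity, $\varphi_h<0$ throughout $\ri\cF^*$. At a point of $\ri\cF^*$, every $h\in I_c$ therefore has $\cQ_h(X^*)\ne0$ and $s_h=1$. The only possible labels are $1$, $2$ and the numbers $q_h$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We strengthened the convergence theorem of \cite{NY} to a classification of all runs of DSPG, without changing the method or the assumptions. A run is either R-linear or follows an asymptotic formula in the accumulated step length, and the possible exponents are exactly the elements of $\Lambda$ above $2$.

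These results are asymptotic. The constants in our estimates depend on the instance, on $M$ and on $\alpha_{\max}$, and with a large $\alpha_{\max}$ the sublinear regime may begin late. The lower bounds use $\alpha_{\max}<\infty$. Whether Barzilai--Borwein steps without this safeguard can restore linear convergence is a question for future work.

\begin{thebibliography}{99}\small
\bibitem{BMR} E.~G. Birgin, J.~M. Mart\'inez and M. Raydan. Nonmonotone spectral projected gradient methods on convex sets. \emph{SIAM J. Optim.} 10 (2000).
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.} 18 (2007).
\bibitem{BW} J.~M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83 (1981).
\bibitem{Bre} H. Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
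\bibitem{BB} L. Bungert and M. Burger. Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type. \emph{J. Evol. Equ.} 20 (2020).
\bibitem{CH} B. Choi and P.-K. Hung. Thom's gradient conjecture for nonlinear evolution equations. arXiv:2405.17510.
\bibitem{DL} D. Drusvyatskiy and A.~S. Lewis. Generic nondegeneracy in convex optimization. \emph{Proc. Amer. Math. Soc.} 139 (2011).
\bibitem{DGK} J. Duchi, S. Gould and D. Koller. Projected subgradient methods for learning sparse Gaussians. \emph{Proc. UAI}, 2008.
\bibitem{FLP} O.~P. Ferreira, M.~V. Lemes and L.~F. Prudente. On the inexact scaled gradient projection method. arXiv:2106.04786.
\bibitem{GLL} L. Grippo, F. Lampariello and S. Lucidi. A nonmonotone line search technique for Newton's method. \emph{SIAM J. Numer. Anal.} 23 (1986).
\bibitem{HZ} W.~W. Hager and H. Zhang. A new active set algorithm for box constrained optimization. \emph{SIAM J. Optim.} 17 (2006).
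\bibitem{Hof} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49 (1952).
\bibitem{KMP} K. Kurdyka, T. Mostowski and A. Parusi\'nski. Proof of the gradient conjecture of R.~Thom. \emph{Ann. of Math.} 152 (2000).
\bibitem{LSTW} M. Lin, D. Sun, K.-C. Toh and C. Wang. Estimation of sparse Gaussian graphical models with hidden clustering structure. Preprint, 2020.
\bibitem{LLP} S.~B. Lindstrom, B.~F. Louren\c co and T.~K. Pong. Optimal error bounds in the absence of constraint qualifications with applications to the $p$-cones and beyond. arXiv:2109.11729.
\bibitem{LT} Z.-Q. Luo and P. Tseng. On the linear convergence of descent methods for convex essentially smooth minimization. \emph{SIAM J. Control Optim.} 30 (1992).
\bibitem{Mil} C. Miller. Expansions of the real field with power functions. \emph{Ann. Pure Appl. Logic} 68 (1994).
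\bibitem{NFKY} T. Nakagaki, M. Fukuda, S. Kim and M. Yamashita. A dual spectral projected gradient method for log-determinant semidefinite problems. \emph{Comput. Optim. Appl.} 76 (2020).
\bibitem{NY} C. Namchaisiri and M. Yamashita. Dual spectral projected gradient method for generalized log-det semidefinite programming. arXiv:2409.19743.
\bibitem{NSV} R.~H. Nochetto, G. Savar\'e and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. \emph{Comm. Pure Appl. Math.} 53 (2000).
\bibitem{OSW} H. Ochiai, Y. Sekiguchi and H. Waki. Exact convergence rates of alternating projections for nontransversal intersections. arXiv:2108.06026.
\bibitem{QP} Y. Qian and S. Pan. Convergence of a class of nonmonotone descent methods for KL optimization problems. arXiv:2201.00639.
\bibitem{QTPQ} Y. Qian, T. Tao, S. Pan and H. Qi. GLL-type nonmonotone descent methods revisited under Kurdyka--{\L}ojasiewicz property. arXiv:2504.11385.
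\bibitem{WP} T. Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. \emph{Optimization} 31 (1994).
\bibitem{YLP} M. Yi, G. Li and T.~K. Pong. Error bound for convex inequality systems via error-bound residual functions. arXiv:2612.36997.
\end{thebibliography}
\end{document}
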